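# How close to 1/N? Exact thresholds and rates under high model ambiguity for arbitrary risk preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug, Pichler and Wozabal (2012) showed, for a class of convex risk measures, that worst-case optimal portfolios over a Kantorovich ball of order $p$ tend to the $1/N$ portfolio as the radius $\kappa$ grows. We study the same one-period model, with short sales and unrestricted losses, for arbitrary law invariant functionals. All investors can confine themselves to one set of efficient portfolios, and we determine this set.

For $p=1$ we find the exact radius from which $1/N$ is optimal for all preferences. For $p=2$ we describe the efficient set exactly beyond an explicit radius. For every $1<p<\infty$ and every prior with a finite $p$th moment, we identify the limit of the efficient set, centered at $1/N$ and magnified by $\kappa$. The rate of convergence is exactly $1/\kappa$, unless all assets have the same conditional expected loss given the loss of the uniform portfolio. In that exceptional case $1/N$ is exactly optimal beyond a finite radius if $p\ge2$. If $1<p<2$, the rate is then $O(\kappa^{-p/(2-p)})$, and this exponent is sharp.

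*JEL classification:* C44, D81, G11

*Keywords:* Model uncertainty; Naive diversification; Robust optimization

## 1. Introduction

Equal weighting is difficult to beat out of sample (DeMiguel et al., 2009), and many savers use it (Benartzi and Thaler, 2001). One explanation is that it is the rational response to doubt about the distribution of returns. The force of this explanation depends on which investors it applies to and on how much doubt it requires. This paper answers both questions for the standard one-period model with Kantorovich ambiguity.

We first review what is known.

Pflug et al. (2012, Proposition 3) minimize the worst case of a convex, law invariant risk measure over a Kantorovich ball of order $p$. Assuming that the subgradients of the risk measure have constant norm, they prove that the optimal portfolios converge to $1/N$. They give a sufficient radius for exact optimality if $p=1$, an error bound if $p=2$, and no rate for other orders. Their computations for $p=2$ suggest that the limit is never reached.

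Later work has treated further criteria. Wozabal (2014) computes robust counterparts of convex risk measures, and Paç and Pınar (2018) add unambiguous assets. Large radius limits are discussed by Mohajerin Esfahani and Kuhn (2018, Proposition 7.2) for a mean-CVaR criterion, by Yadav and Mehra (2026) for expectiles, and by Sass and Westphal (2022) for drift uncertainty in continuous time. Liu et al. (2026) evaluate non-convex distortion functionals over Kantorovich balls and apply this to portfolio choice. Hsieh and Gan (2026) show that a bounded support leads to a different limit.

The closest extension is Carassus and Wiesel (2023, Theorem 1.1). For differentiable concave utility functions satisfying growth conditions, and for closed constraint sets, they prove convergence to a portfolio of minimal norm. Their theorem gives no rate.

We compare portfolios by the sets of loss distributions that they can produce, which does not require fixing a criterion. By Wu et al. (2022) and Mao et al. (2026), these sets are balls on the real line. A portfolio is *efficient* if no other portfolio has a ball that fits inside its own with room to spare. This is the idea of admissibility in statistical decision theory (Wald, 1950). Every investor can confine herself to efficient portfolios, and every efficient portfolio is optimal for some investor (Proposition 1). Bounds on the efficient set are therefore the best possible bounds that hold for all preferences.

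Proposition 2 gives a necessary and sufficient condition on a functional for convergence to $1/N$. Propositions 3–5 are the main results, and the table summarizes them. Here $X$ is the vector of losses under the prior, $S$ is the average of its components, and $\sigma$ is the moment constant in (3). The prior is *balanced* if $\mathbb E(X_n\mid S)=S$ for all $n$.

| Order | Prior | Largest distance of an efficient portfolio from $1/N$ |
|---|---|---|
| $p=1$ | any | zero beyond an exactly determined radius |
| $1<p<\infty$ | not balanced | asymptotic to $C/\kappa$, with $C>0$ identified |
| $2\le p<\infty$ | balanced | zero for $\kappa>(p-1)\sigma$; this radius is exact for $p=2$ |
| $1<p<2$ | balanced | $O(\kappa^{-p/(2-p)})$; of exactly this order if the support is finite and $\sigma>0$ |

To our knowledge, the exact thresholds, the limit of the efficient set and the change of behavior at $p=2$ are new.

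Section 2 sets up the model. Section 3 contains the results and their proofs, and Section 4 works them out for two priors. Section 5 concludes. A differentiation lemma is proved in the Appendix.

## 2. Portfolio choice under ambiguity

Let $N\ge2$, $1\le p<\infty$ and $1/p+1/q=1$. The losses of the assets form a random vector $X$ with prior distribution $P$, and we assume
$$m=(\mathbb E\|X\|_p^p)^{1/p}<\infty .$$
The probability space also carries a uniform random variable independent of $X$. Hence every joint distribution with first marginal $P$ can be realized with the given $X$.

The portfolios, the differences of portfolios, and the uniform portfolio are
$$W=\{w:\langle w,\mathbb 1\rangle=1\},\qquad H=\{h:\langle h,\mathbb 1\rangle=0\},\qquad u=\mathbb 1/N .$$
Note that $u$ is the unique minimizer of $\|\cdot\|_q$ on $W$. We write $S_w=\langle X,w\rangle$ for the loss of $w$, $P_w$ for its distribution and $F_w^{-1}$ for its quantile function. We put $S=S_u$.

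The Kantorovich distance and the ambiguity set of radius $\kappa>0$ are
$$d_p(P,Q)=\min_{X\sim P,\,Y\sim Q}(\mathbb E\|X-Y\|_p^p)^{1/p},\qquad \mathcal B_\kappa(P)=\{Q:d_p(P,Q)\le\kappa\}. \tag{1}$$
Two random variables $L,L'$ are *comonotone* if $(L(\omega)-L(\omega'))(L'(\omega)-L'(\omega'))\ge0$ for almost all pairs $(\omega,\omega')$. Equivalently, they are jointly distributed like their two quantile functions on $(0,1)$. On the real line, $d_p$ is the $L^p$ distance of quantile functions and is attained by comonotone pairs (Villani, 2003).

A *functional* is any map $\mathcal R$ from the distributions on $\mathbb R$ with finite $p$th moment to $[-\infty,\infty]$. We apply it also to random variables. Convexity, monotonicity and continuity are not assumed. The investor solves
$$\inf_{w\in W}V_\kappa(w),\qquad V_\kappa(w)=\sup\{\mathcal R(\langle Y,w\rangle):Y\sim Q\in\mathcal B_\kappa(P)\}. \tag{2}$$

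If $\mathcal R$ is constant, all portfolios solve (2). To exclude such indifference, we call a solution $w$ *sensitive* if $V_{\kappa'}(w)<V_\kappa(w)$ for all $0\le\kappa'<\kappa$. Examples 1 and 2 show that this is usually automatic.

Many of our bounds involve the prior only through
$$\sigma=\max\{\|\langle X,h\rangle\|_{L^p}:h\in H,\ \|h\|_q=1\}\le m . \tag{3}$$
Clearly
$$d_p(P_v,P_w)\le\|\langle X,v-w\rangle\|_{L^p}\le\sigma\|v-w\|_q . \tag{4}$$
If $P$ has finite support and $h\in H$, then
$$d_p(P_{u+th},P_u)=t\,\|\langle X,h\rangle\|_{L^p}\quad\text{for all small }t>0, \tag{5}$$
because $S$ is then the point of the support of $P_u$ nearest to $S_{u+th}$.

As above, $P$ is *balanced* if $\mathbb E(X-S\mathbb 1\mid S)=0$. Exchangeable priors are balanced. For $p>1$ we write $j(x)=\operatorname{sign}(x)|x|^{p-1}$.

## 3. Efficient portfolios and their distance from the uniform strategy

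Let $\mathcal A_\kappa(w)$ be the set of distributions of $\langle Y,w\rangle$ with $Y\sim Q\in\mathcal B_\kappa(P)$. Thus $V_\kappa(w)$ is the supremum of $\mathcal R$ over $\mathcal A_\kappa(w)$. The first lemma is known (Wu et al., 2022, Proposition 1; Mao et al., 2026, Theorem 5).

**Lemma 1.** $\mathcal A_\kappa(w)=\{\nu:d_p(\nu,P_w)\le\kappa\|w\|_q\}$.

**Proof.** Hölder's inequality gives "$\subseteq$". Conversely, choose $z$ with $\langle z,w\rangle=1$ and $\|z\|_p=1/\|w\|_q$, and let $L\sim\nu$ be comonotone with $S_w$. Then $Y=X+(L-S_w)z$ satisfies $\langle Y,w\rangle=L$ and $\mathbb E\|Y-X\|_p^p\le\kappa^p$. □

Define
$$\Delta(v,w)=\sup\{d_p(\nu,P_w):\nu\in\mathcal A_\kappa(v)\}.$$
Then $\mathcal A_\kappa(v)\subseteq\mathcal A_\kappa(w)$ if and only if $\Delta(v,w)\le\kappa\|w\|_q$. We say that $v$ *dominates* $w$ if this inequality is strict. Undominated portfolios are *efficient*, and $\mathcal E_\kappa$ denotes the set of them. For a distribution $\mu$ on $\mathbb R$ with finite $p$th moment, put
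$$\varphi_\mu(v)=\kappa^p\|v\|_q^p-d_p(\mu,P_v)^p .$$

**Lemma 2.** *Let $v,w\in W$.*

1. $\Delta(v,w)\le\kappa\|v\|_q+d_p(P_v,P_w)$.
2. *If $\varphi_\mu(v)\ge0$, then $\Delta(v,w)^p\ge\varphi_\mu(v)+d_p(\mu,P_w)^p$.*
3. *If $w$ minimizes $\varphi_\mu$ over $W$ and $\varphi_\mu(w)\ge0$, then $w\in\mathcal E_\kappa$.*

**Proof.** Part 1 is the triangle inequality.

For part 2, let $Y$ be the quantile function of $\mu$. Choose $b_k\ge0$ such that $Y_k=Y+b_k\mathbb 1_{(1-1/k,1)}$ satisfies $\|Y_k-F_v^{-1}\|_{L^p}=\kappa\|v\|_q$. Then $Y_k$ is the quantile function of an element of $\mathcal A_\kappa(v)$. The differences $Y_k-Y$ are bounded in $L^p$ and their supports shrink. Hence, for each fixed $x\in L^p(0,1)$,
$$\|Y_k-x\|_{L^p}^p=\|Y-x\|_{L^p}^p+\|Y_k-Y\|_{L^p}^p+o(1).$$
Taking $x=F_v^{-1}$ shows that $\|Y_k-Y\|_{L^p}^p\to\varphi_\mu(v)$. Taking $x=F_w^{-1}$ then proves the claim.

In part 3, part 2 applies to every $v$ and gives $\Delta(v,w)^p\ge\varphi_\mu(w)+d_p(\mu,P_w)^p=\kappa^p\|w\|_q^p$. □

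The next proposition explains why $\mathcal E_\kappa$ is the right object to study.

**Proposition 1.**

1. *A portfolio is efficient if and only if it is a sensitive solution of (2) for some $\mathcal R$.*
2. *For every $w\in W$ there is a $v\in\mathcal E_\kappa$ such that $V_\kappa(v)\le V_\kappa(w)$ for all $\mathcal R$.*

**Proof.** If $v$ dominates $w$, then $\mathcal A_\kappa(v)\subseteq\mathcal A_{\kappa'}(w)$ for some $\kappa'<\kappa$. Thus $V_\kappa(v)\le V_{\kappa'}(w)$, and $w$ is not a sensitive solution. Conversely, let $w$ be efficient and take $\mathcal R=d_p(\cdot,P_w)$. Then $V_{\kappa'}(w)=\kappa'\|w\|_q$ for all $\kappa'$, and $V_\kappa(v)=\Delta(v,w)\ge\kappa\|w\|_q$ for all $v$.

For part 2, we first show that $\Delta(\cdot,w)$ is lower semicontinuous. Let $v_k\to v$ and $\nu\in\mathcal A_\kappa(v)$. For $0<\lambda<1$, the distribution with quantile function $\lambda F_\nu^{-1}+(1-\lambda)F_v^{-1}$ lies in $\mathcal A_\kappa(v_k)$ for large $k$. Letting $\lambda\to1$ gives $\liminf_k\Delta(v_k,w)\ge d_p(\nu,P_w)$.

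The set $\{v\in W:\mathcal A_\kappa(v)\subseteq\mathcal A_\kappa(w)\}$ is therefore closed, and it contains $w$. Let $v$ be an element of least $q$-norm. A portfolio $v'$ dominating $v$ would belong to the same set. By Lemma 2(2) with $\mu=P_{v'}$, it would satisfy $\kappa\|v'\|_q\le\Delta(v',v)<\kappa\|v\|_q$, which is impossible. □

For a fixed functional, convergence to $u$ depends only on the nondecreasing function
$$M(r)=\sup\{\mathcal R(L):\|L\|_{L^p}\le r\}.$$

**Proposition 2.** *The following statements are equivalent.*

1. *The diameter of $\{w\in W:V_\kappa(w)\le V_\kappa(u)\}$ tends to zero as $\kappa\to\infty$.*
2. *For every $\lambda>1$, we have $M(r)<M(\lambda r)$ for all sufficiently large $r$.*

*If they fail, a fixed neighborhood of $u$ in $W$ consists of solutions of (2) for arbitrarily large $\kappa$.*

**Proof.** Since $\|S_w\|_{L^p}\le m\|w\|_q$, Lemma 1 gives, for $\kappa\ge m$,
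$$M((\kappa-m)\|w\|_q)\le V_\kappa(w)\le M((\kappa+m)\|w\|_q). \tag{6}$$
Assume statement 2 and fix $\lambda>1$. For large $\kappa$ we have $\lambda(\kappa-m)\ge\kappa+m$, so every $w$ with $\|w\|_q\ge\lambda^2\|u\|_q$ satisfies
$$V_\kappa(w)\ge M(\lambda(\kappa+m)\|u\|_q)>M((\kappa+m)\|u\|_q)\ge V_\kappa(u).$$
The compact sets $\{w\in W:\|w\|_q\le\lambda^2\|u\|_q\}$ shrink to $\{u\}$ as $\lambda\downarrow1$. This proves statement 1.

If statement 2 fails, there are $\lambda>1$ and $r_k\to\infty$ with $M(r_k)=M(\lambda r_k)$. Put $\kappa_k=m+r_k/\|u\|_q$. By (6), $V_{\kappa_k}\ge M(r_k)$ on $W$. For large $k$, equality holds whenever $\|w\|_q\le\sqrt\lambda\,\|u\|_q$. □

**Example 1 (Translation equivariant functionals).** Suppose that $M$ is finite and $\mathcal R(L+a)=\mathcal R(L)+a$ for $a\in\mathbb R$. Then $M$ is strictly increasing, and $V_\kappa(w)\ge V_{\kappa'}(w)+(\kappa-\kappa')\|w\|_q$ for $\kappa'<\kappa$. Proposition 2 applies, and all solutions are sensitive. The Value-at-Risk, which is not convex, belongs to this class.

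**Example 2 (Convex functionals).** Let $\mathcal R$ be real valued, convex and non-constant on $L^p$, with $M$ finite. Then $M$ is unbounded, and $M(\lambda r)-\mathcal R(0)\ge\lambda(M(r)-\mathcal R(0))$ for $\lambda\ge1$. So $M$ is eventually strictly increasing and Proposition 2 applies.

By (6), for large $\kappa$ and all $w$ we have $\mathcal R(S_w)\le M(m\|w\|_q)<V_\kappa(w)$. Convexity also gives
$$V_\kappa(w)-\mathcal R(S_w)\ge\frac{\kappa}{\kappa'}\big(V_{\kappa'}(w)-\mathcal R(S_w)\big),\qquad 0<\kappa'<\kappa .$$
Hence all solutions are sensitive for large $\kappa$. This covers $\mathcal R(L)=-\mathbb E\,U(1-L)$ for every non-constant concave $U$ with $U(x)\ge-C(1+|x|^p)$. No condition on subgradients, differentiability or asymptotic elasticity is needed.

We now describe $\mathcal E_\kappa$ at a finite radius. For $p>1$, let $J(w)$ be the gradient of $\|\cdot\|_q$ at $w$, so that $J_n(w)=\operatorname{sign}(w_n)|w_n|^{q-1}/\|w\|_q^{q-1}$.

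**Proposition 3.**

1. *Let $p=1$. Then $w\in\mathcal E_\kappa$ if and only if $\kappa(\|w\|_\infty-\|v\|_\infty)\le d_1(P_v,P_w)$ for all $v\in W$. The portfolio $u$ solves (2) for every $\mathcal R$ if and only if*
$$\kappa\ge\kappa^*:=\sup_{w\in W\setminus\{u\}}\frac{d_1(P_w,P_u)}{\|w\|_\infty-1/N},$$
*and $\mathcal E_\kappa=\{u\}$ for $\kappa>\kappa^*$. Moreover,*
$$\kappa^*\le N\max_n\mathbb E|X_n-S|, \tag{7}$$
*with equality whenever $P$ has finite support.*

2. *Let $p=2$ and $\kappa\ge\sigma$. Then $w\in\mathcal E_\kappa$ if and only if there is an $L$, comonotone with $S_w$, such that*
$$\|L-S_w\|_{L^2}\le\kappa\|w\|_2,\qquad \kappa^2(w-u)+\mathbb E\big[(L-S_w)(X-S\mathbb 1)\big]=0 . \tag{8}$$
*If $\kappa>\sigma$, every efficient $w$ satisfies*
$$\|w-u\|_2\le\frac{\sigma}{\sqrt{N(\kappa^2-\sigma^2)}} . \tag{9}$$

3. *Let $1<p<\infty$. Every $w\in\mathcal E_\kappa$ satisfies*
$$\min_{a\in\mathbb R}\|J(w)-a\mathbb 1\|_p\le\sigma/\kappa . \tag{10}$$
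*Conversely, every $w\in W$ satisfying (10) is efficient for some prior whose constant (3) is at most $\sigma$. If $\kappa>(1+N^{1/p})\sigma$, then efficient portfolios have positive weights and*
$$\frac{\max_nw_n}{\min_nw_n}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{p-1},\qquad \eta=\frac{N^{1/p}\sigma}{\kappa-\sigma}. \tag{11}$$
*In particular, $\|w-u\|_\infty=O(1/\kappa)$ uniformly on $\mathcal E_\kappa$.*

**Proof.** *Part 1.* Lemma 2(1) and Lemma 2(2) with $\mu=P_v$ give
$$\Delta(v,w)=\kappa\|v\|_\infty+d_1(P_v,P_w).$$
This proves the description of $\mathcal E_\kappa$. It also shows that $\mathcal A_\kappa(u)\subseteq\mathcal A_\kappa(w)$ for all $w$ if $\kappa\ge\kappa^*$, and that $u$ dominates every other portfolio if $\kappa>\kappa^*$. If $\kappa<\kappa^*$, some $w$ has $\Delta(u,w)>\kappa\|w\|_\infty$. This $w$ is strictly better than $u$ for $\mathcal R=d_1(\cdot,P_w)$.

For (7), write $w=u+th$ with $t=\|w\|_\infty-1/N>0$. Then $h\in H$ and $h_n\le1$ for all $n$. With $e_n$ the unit vectors,
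$$h=\sum_n\frac{1-h_n}{N}\,(\mathbb 1-Ne_n)$$
is a convex combination. Since $\langle X,\mathbb 1-Ne_n\rangle=N(S-X_n)$, (4) yields (7). For $h=\mathbb 1-Ne_n$ and small $t>0$ we have $\|u+th\|_\infty=1/N+t$. Equality for finite support now follows from (5).

*Part 2.* Suppose that (8) holds, and let $\mu$ be the distribution of $L$. Consider
$$\psi(v)=\kappa^2\|v\|_2^2-\mathbb E(L-S_v)^2 .$$
This function is convex on $W$, because $\kappa\ge\sigma$. By (8), it is nonnegative and stationary on $W$ at $w$. We have $\varphi_\mu\ge\psi$, with equality at $w$ by comonotonicity. Lemma 2(3) shows that $w$ is efficient.

Conversely, let $w$ be efficient. The variables $L$ that are comonotone with $S_w$ and satisfy the inequality in (8) form a convex, weakly compact set $\mathcal L\subset L^2$. Let $k(L)\in H$ be the left-hand side of the equation in (8). Since $k(\mathcal L)$ is compact and convex, it suffices to find, for each $h\in H$, an $L\in\mathcal L$ with $\langle k(L),h\rangle\ge0$.

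For $t>0$, the portfolio $v=w+th$ does not dominate $w$. Hence there is an $L_t$, comonotone with $S_v$, with $\|L_t-S_v\|_{L^2}\le\kappa\|v\|_2$ and
$$\kappa^2\|w\|_2^2-t^2\le\mathbb E(L_t-S_w)^2\le\kappa^2\|w+th\|_2^2+2t\,\mathbb E[(L_t-S_v)\langle X,h\rangle]+t^2\,\mathbb E\langle X,h\rangle^2 .$$
Let $L$ be a weak limit of $L_t$ along a sequence $t\downarrow0$. As $S_v\to S_w$ in $L^2$, the nonnegative products in the definition of comonotonicity converge weakly in $L^1$ of the product space. Thus $L$ is comonotone with $S_w$. By weak lower semicontinuity of the norm, $L\in\mathcal L$. Subtracting $\kappa^2\|w\|_2^2$ in the display, dividing by $2t$ and passing to the limit gives $\langle k(L),h\rangle\ge0$.

Finally, the inner product of the equation in (8) with $w-u$ gives $\kappa\|w-u\|_2\le\sigma\|w\|_2$. Since $\|w\|_2^2=1/N+\|w-u\|_2^2$, this is (9).

*Part 3.* For efficient $w$, Lemma 2(1) and (4) give $\kappa\|w\|_q\le\kappa\|w+th\|_q+t\sigma\|h\|_q$ for $h\in H$ and $t>0$. Letting $t\downarrow0$ shows that $J(w)$ has norm at most $\sigma/\kappa$ as a linear functional on $(H,\|\cdot\|_q)$. By the Hahn–Banach theorem,
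$$J(w)=a\mathbb 1+b\quad\text{with}\quad\|b\|_p\le\sigma/\kappa,$$
which is (10).

Conversely, given such a decomposition, take the point mass at $-\kappa b$ as prior and $\mathcal R=\mathbb E$. The constant (3) of this prior is at most $\sigma$. The function $V_\kappa(v)=\kappa(\|v\|_q-\langle b,v\rangle)$ is convex and stationary on $W$ at $w$. So $w$ is a sensitive solution, and hence efficient.

For (11), note that $\|w\|_q=\langle J(w),w\rangle\le a+(\sigma/\kappa)\|w\|_q$. Since $\|w\|_q\ge N^{-1/p}$, we get $a\ge(1-\sigma/\kappa)N^{-1/p}$, and so $|b_n|\le\eta a$ for all $n$. As $\eta<1$, all $J_n(w)$ are positive. Now use $w_i/w_n=(J_i(w)/J_n(w))^{p-1}$. □

For $p=2$ and $\kappa>\sigma$, conditions (9) and (10) are equivalent. Thus (9) is the best bound in terms of $\sigma$.

The bounds of Pflug et al. (2012) contain the indicator of $\{Z\neq0\}$, where $Z$ is a subgradient of $\mathcal R$ at $S$ of norm $C>0$. For their functionals, (7) and (9) admit the same refinement. Their identity (17) states that $V_\kappa(w)=\mathcal R(S_w)+C\kappa\|w\|_q$, and the subgradient inequality gives
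$$\mathcal R(S)-\mathcal R(S_w)\le C\,\|\langle X,w-u\rangle\mathbb 1_{\{Z\ne0\}}\|_{L^p}.$$
For $p=1$, the proof of (7) then shows that $u$ is optimal for $\kappa\ge N\max_n\mathbb E(|X_n-S|\mathbb 1_{\{Z\ne0\}})$. This never exceeds their threshold, because $N|X_n-S|\le(N-1)\|X\|_1$. For $p=2$, optimality of $w$ in the direction $u-w$ and convexity give $C\kappa\|w-u\|_2^2/\|w\|_2\le\mathcal R(S)-\mathcal R(S_w)$. This yields (9) with $\sigma$ computed from $X\mathbb 1_{\{Z\ne0\}}$, which implies their bound.

Next we determine the first-order behavior for an individual prior. Let $1<p<\infty$, and let $G$ be the set of nondecreasing functions $g$ on $(0,1)$ with $\|g\|_{L^q}\le1$. Let $G_+$ consist of its nonnegative elements. Both sets are convex and weakly compact. For $g\in G$, define
$$K_g=\{\mathbb E[Z(X-S\mathbb 1)]:Z\text{ is comonotone with }S\text{ and has quantile function }g\}.$$
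By Lemma 3 in the Appendix, $K_g$ is a nonempty, compact, convex subset of $H$. Let $y(g)$ be its point of least Euclidean norm. If $S$ has no atoms, then $Z$ is a function of $S$, and
$$y(g)=\int_0^1g(t)\,\mathbb E\big(X-S\mathbb 1\mid S=F_u^{-1}(t)\big)\,dt . \tag{12}$$

We also single out economically natural preferences. Let $\mathcal E_\kappa^+\subseteq\mathcal E_\kappa$ be the set of sensitive solutions for *monotone* functionals, that is, those for which $L\le L'$ implies $\mathcal R(L)\le\mathcal R(L')$.

**Proposition 4.** *Let $1<p<\infty$ and $c=(p-1)N^{-1/q}$. As $\kappa\to\infty$, in the Hausdorff distance,*
$$\kappa(\mathcal E_\kappa-u)\to\{-c\,y(g):g\in G\},\qquad \kappa(\mathcal E^+_\kappa-u)\to\{-c\,y(g):g\in G_+\}.$$
*Both limits equal $\{0\}$ if $P$ is balanced. Otherwise there is an $\alpha\in[0,1)$ such that the solutions $w_\kappa$ of (2) for the Conditional Value-at-Risk at level $\alpha$ satisfy $\lim_{\kappa\to\infty}\kappa(w_\kappa-u)\ne0$.*

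**Proof.** *Step 1: the limiting problem.* Taylor's formula gives, for $h\in H$ near zero,
$$\|u+h\|_q=\|u\|_q+\frac{\|h\|_2^2}{2c}+O(\|h\|_2^3). \tag{13}$$
Put $f_g(w)=\int_0^1gF_w^{-1}\,dt$ and
$$\Psi_\kappa(g,h)=\kappa\big(f_g(u+h/\kappa)-f_g(u)\big)+\kappa^2\big(\|u+h/\kappa\|_q-\|u\|_q\big).$$
By (13) and Lemma 3, $\Psi_\kappa$ converges, uniformly for $g\in G$ and bounded $h$, to
$$\Psi(g,h)=\max_{y\in K_g}\langle y,h\rangle+\frac{\|h\|_2^2}{2c}.$$
This function is jointly continuous, affine in $g$ and strictly convex in $h$.

We have $\Psi(g,h)\ge\langle y(g),h\rangle+\|h\|_2^2/(2c)$. The right-hand side is minimal at $h=-c\,y(g)$. Equality holds there, because $\langle y,y(g)\rangle\ge\|y(g)\|_2^2$ for $y\in K_g$. Hence $-c\,y(g)$ is the unique minimizer of $\Psi(g,\cdot)$. These minimizers are bounded, so they depend weakly continuously on $g$. The two asserted limit sets are therefore compact.

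*Step 2: all points of the limit sets are reached.* Let $g\in G$ with $\|g\|_{L^q}=1$, and take $\mathcal R_g(\nu)=\int_0^1gF_\nu^{-1}\,dt$. This functional is monotone if $g\ge0$. Lemma 1 and Hölder's inequality give the familiar formula
$$V_\kappa(w)=f_g(w)+\kappa\|w\|_q$$
(compare Wozabal, 2014, and Liu et al., 2026, Proposition 1). The supremum is attained at the quantile function $F_w^{-1}+\kappa\|w\|_q\operatorname{sign}(g)|g|^{q-1}$.

For $\kappa>m$, $V_\kappa$ is continuous and coercive. So a solution $w_\kappa$ exists, and it is sensitive. The vectors $\kappa(w_\kappa-u)$ minimize $\Psi_\kappa(g,\cdot)$ and stay bounded by Proposition 3(3). By Step 1,
$$\kappa(w_\kappa-u)\to-c\,y(g). \tag{14}$$

Any $g\in G$ is the weak limit of $g+b_k\mathbb 1_{(1-1/k,1)}$, where $b_k\ge0$ is chosen to make the norm one. This construction preserves nonnegativity. Hence (14) reaches a dense subset of each limit set.

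*Step 3: there are no other limit points.* Let $\kappa_k\to\infty$, $w_k\in\mathcal E_{\kappa_k}$ and $h_k=\kappa_k(w_k-u)\to h$. Fix $h'\in H$ and put $v_k=u+h'/\kappa_k$. Since $v_k$ does not dominate $w_k$, there are quantile functions $Y_k$ such that, with $D_k=Y_k-F_{w_k}^{-1}$,
$$\|Y_k-F_{v_k}^{-1}\|_{L^p}\le\kappa_k\|v_k\|_q,\qquad \rho_k:=\|D_k\|_{L^p}\ge\kappa_k\|w_k\|_q-\kappa_k^{-2}. \tag{15}$$
The function $\gamma_k=j(D_k/\rho_k)$ has norm one in $L^q$, and
$$\rho_k=\int_0^1\gamma_k\,(Y_k-F_{w_k}^{-1})\,dt\le\kappa_k\|v_k\|_q+\int_0^1\gamma_k\,(F_{v_k}^{-1}-F_{w_k}^{-1})\,dt . \tag{16}$$

Put $g_k=j(Y_k/\|Y_k\|_{L^p})\in G$. The differences $D_k-Y_k$ are bounded in $L^p$, while $\rho_k\to\infty$. The map $j$ is uniformly continuous from the unit sphere of $L^p$ to $L^q$, so $\|\gamma_k-g_k\|_{L^q}\to0$. By (4), $\|F_{v_k}^{-1}-F_{w_k}^{-1}\|_{L^p}=O(1/\kappa_k)$. Replacing $\gamma_k$ by $g_k$ in (16) therefore costs $o(1/\kappa_k)$. Using (15) and multiplying by $\kappa_k$, we obtain
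$$\Psi_{\kappa_k}(g_k,h')-\Psi_{\kappa_k}(g_k,h_k)\ge-o(1).$$
It follows that
$$\max_{g\in G}\big(\Psi(g,h')-\Psi(g,h)\big)\ge0\qquad\text{for every }h'\in H .$$

The expression in parentheses is continuous, affine in $g$ and convex in $h'$, and $G$ is compact and convex. By the minimax theorem of Sion (1958), a single $g$ makes it nonnegative for all $h'$. Thus $h$ minimizes $\Psi(g,\cdot)$, that is, $h=-c\,y(g)$.

Now let $w_k$ be a sensitive solution for a monotone functional. We claim that (15) can be achieved with $D_k=(Y_k-F_{w_k}^{-1})_+$. Otherwise there is a $\kappa'<\kappa_k$ such that, for every quantile function $Y$ from $\mathcal A_{\kappa_k}(v_k)$, the function $\max(Y,F_{w_k}^{-1})$ is a quantile function from $\mathcal A_{\kappa'}(w_k)$. Monotonicity would then give $V_{\kappa_k}(v_k)\le V_{\kappa'}(w_k)<V_{\kappa_k}(w_k)$, a contradiction. With this $D_k$, (16) still holds. The argument goes through with $g_k=j\big((Y_k)_+/\|(Y_k)_+\|_{L^p}\big)\in G_+$ and with $G_+$ in place of $G$.

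The rescaled sets are uniformly bounded for large $\kappa$, so Steps 2 and 3 prove Hausdorff convergence.

*Step 4: when the limit is trivial.* If $P$ is balanced, choose $Z$ in the definition of $K_g$ conditionally independent of $X$ given $S$. This shows that $0\in K_g$, so $y(g)=0$.

If $P$ is not balanced, then $\mathbb E[(X-S\mathbb 1)\mathbb 1_{\{S>s\}}]\ne0$ for some $s\in\mathbb R$, since half-lines determine a finite signed measure. Let $\alpha<1$ be the probability of $\{S\le s\}$, and put $g=(1-\alpha)^{-1/q}\mathbb 1_{(\alpha,1)}$. The only admissible $Z$ is $(1-\alpha)^{-1/q}\mathbb 1_{\{S>s\}}$, so $y(g)\ne0$. As $\mathcal R_g$ is a positive multiple of the Conditional Value-at-Risk at level $\alpha$, (14) completes the proof. □

The order and the ground norm in (1) need not be linked. Suppose the ground norm is $\|\cdot\|_r$ with $1<r<\infty$, and portfolios are measured in its dual norm. Then Propositions 1, 2, 3(3) and 4 hold with the same proofs, with $r$ in place of $p$ in (10) and (11), and with $c=(r-1)N^{1/r-1}$. For $r=2$, this gives the rate and the first-order limit for the ambiguity sets of Carassus and Wiesel (2023) of order $p>1$, under the budget constraint.

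It remains to treat balanced priors. For convex functionals, the optimality of equal weights under symmetry is classical (see Samuelson, 1967). For general functionals, the answer depends on whether $p<2$. We use the inequality of Ball et al. (1994): in any $L^r$ space with $1<r\le2$,
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(r-1)\|y\|^2, \tag{17}$$
and the reverse inequality holds for $2\le r<\infty$.

**Proposition 5.** *Let $P$ be balanced.*

1. *Let $2\le p<\infty$. If $\kappa\ge(p-1)\sigma$, then $u$ solves (2) for every $\mathcal R$. If $\kappa>(p-1)\sigma$, then $\mathcal E_\kappa=\{u\}$. If $\kappa<\sigma$, then $u$ fails to solve (2) for some $\mathcal R$. In particular, the exact threshold for $p=2$ is $\sigma$.*

2. *Let $1<p<2$. Then, as $\kappa\to\infty$,*
$$\sup_{w\in\mathcal E_\kappa}\|w-u\|_q=O(\kappa^{-p/(2-p)}).$$
*If $P$ has finite support and $\sigma>0$, the left-hand side is also at least a positive multiple of $\kappa^{-p/(2-p)}$ for all large $\kappa$.*

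**Proof.** Let $w=u+h$, $\xi=\langle X,h\rangle$ and $\nu\in\mathcal A_\kappa(u)$. Choose $L\sim\nu$ comonotone with $S$ and conditionally independent of $X$ given $S$. Put $D=L-S$. Since $P$ is balanced,
$$\|D\|_{L^p}\le\kappa\|u\|_q,\qquad\mathbb E[j(D)\xi]=0,\qquad d_p(\nu,P_w)\le\|D-\xi\|_{L^p}. \tag{18}$$

*Part 1.* By the reverse of (17), the function $t\mapsto\|D-t\xi\|_{L^p}^2-(p-1)t^2\|\xi\|_{L^p}^2$ is concave. By (18), its derivative at zero vanishes. Comparing $t=1$ with $t=0$ gives the martingale inequality $\|D-\xi\|^2_{L^p}\le\|D\|^2_{L^p}+(p-1)\|\xi\|^2_{L^p}$ (see Rio, 2009). Hence
$$\Delta(u,w)^2\le\kappa^2\|u\|_q^2+(p-1)\sigma^2\|h\|_q^2 .$$
In the same way, (17) with $r=q$ and $\langle J(u),h\rangle=0$ give $\|w\|_q^2\ge\|u\|_q^2+\|h\|_q^2/(p-1)$. Therefore
$$\kappa^2\|w\|_q^2-\Delta(u,w)^2\ge\frac{\kappa^2-(p-1)^2\sigma^2}{p-1}\,\|h\|_q^2,$$
which proves the first two claims.

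Let $\kappa<\sigma$, let $h_0$ attain the maximum in (3), and put $w=u+th_0$. For large $t$,
$$\Delta(u,w)\ge d_p(P_u,P_w)\ge t\sigma-2\|S\|_{L^p}>\kappa\|w\|_q .$$
So $w$ is strictly better than $u$ for $\mathcal R=d_p(\cdot,P_w)$.

*Part 2.* For $1<p<2$ we have $|j(a)-j(b)|\le2|a-b|^{p-1}$. Integration gives $|a+b|^p\le|a|^p+p\,j(a)b+2|b|^p$. By (18), we obtain a bound of the type of von Bahr and Esseen (1965):
$$\Delta(u,w)^p\le\kappa^p\|u\|_q^p+2\sigma^p\|h\|_q^p .$$
An efficient $w$ therefore satisfies $\kappa^p(\|w\|_q^p-\|u\|_q^p)\le2\sigma^p\|h\|_q^p$. By (13), there are constants $C_1,C_2>0$ such that, for small $h\in H$,
$$C_1\|h\|_q^2\le\|u+h\|_q^p-\|u\|_q^p\le C_2\|h\|_q^2 .$$
Efficient portfolios tend to $u$ uniformly by Proposition 3(3). For large $\kappa$ they thus satisfy $\|h\|_q^{2-p}\le2\sigma^p/(C_1\kappa^p)$, which is the upper bound.

For the lower bound, take $\mu=P_u$ and $\kappa>2\sigma$. By (4), $d_p(\mu,P_w)\le2\sigma\|w\|_q$, so $\varphi_\mu$ is nonnegative and coercive. It has a minimizer $w_\kappa$, which is efficient by Lemma 2(3). Let $h_0$ attain the maximum in (3), and define $t>0$ by
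$$t^{2-p}=\frac{\sigma^p}{2C_2\kappa^p}.$$
For large $\kappa$, (4) and (5) give
$$-\sigma^p\|w_\kappa-u\|_q^p\le\varphi_\mu(w_\kappa)-\varphi_\mu(u)\le\varphi_\mu(u+th_0)-\varphi_\mu(u)\le C_2\kappa^pt^2-\sigma^pt^p=-\tfrac12\sigma^pt^p .$$
Hence $\|w_\kappa-u\|_q\ge2^{-1/p}t$, and $t$ is a positive multiple of $\kappa^{-p/(2-p)}$. □

## 4. Worked examples

We illustrate the results with one discrete and one continuous prior. Both can be handled in closed form.

### 4.1. Independent gains and losses

Let $X_1,\dots,X_N$ be independent and equal to $\pm1$ with probability $1/2$. This prior is balanced and has finite support.

For $p=1$, we have $|X_n-S|=X_n(X_n-S)$, which has mean $1-1/N$. By Proposition 3(1), $u$ is optimal for all preferences exactly when $\kappa\ge N-1$. The threshold of Pflug et al. (2012) is $N(N-1)$ for functionals whose subgradients do not vanish.

For $p=2$, we have $\sigma=1$. By Proposition 5(1), $u$ is optimal for all preferences exactly when $\kappa\ge1$, whatever the number of assets.

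Between these two orders, the efficient set does not reduce to $\{u\}$ at any large radius. For $p=3/2$, for instance, its largest distance from $u$ is of exact order $\kappa^{-3}$.

### 4.2. Normally distributed losses

Let $p=2$, and let $X$ be normal with mean $\bar x$ and positive definite covariance matrix $\Sigma$. Put $s(w)=\sqrt{w^\top\Sigma w}$, and let $\Pi$ be the orthogonal projection onto $H$.

In (8), $L$ is a function of $S_w$, and $\mathbb E(X\mid S_w)$ is affine in $S_w$. We may therefore replace $L-S_w$ by its $L^2$ projection $a+b\,(S_w-\mathbb ES_w)/s(w)$. Comonotonicity then amounts to $b\ge-s(w)$. Thus, for $\kappa\ge\sigma$, a portfolio is efficient if and only if
$$\kappa^2(w-u)+a\,\Pi\bar x+b\,\frac{\Pi\Sigma w}{s(w)}=0\quad\text{for some }a,b\text{ with }a^2+b^2\le\kappa^2\|w\|_2^2,\ \ b\ge-s(w).$$

Let $\Phi$ be the standard normal distribution function. In (12), only $\int g$ and $\int g\,\Phi^{-1}$ matter. By Bessel's inequality and monotonicity, this pair lies in the half disc $\{a^2+b^2\le1,\ b\ge0\}$. The functions $g=a+b\Phi^{-1}$ fill the half disc. Proposition 4 gives
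$$\kappa(\mathcal E_\kappa-u)\to-\frac1{\sqrt N}\Big\{a\,\Pi\bar x+b\,\frac{\Pi\Sigma u}{s(u)}:a^2+b^2\le1,\ b\ge0\Big\}.$$
The limit has dimension at most two, regardless of $N$. To first order, every sensitive solution departs from $1/N$ only along the expected losses and against the covariances with the uniform portfolio. The limit is $\{0\}$ exactly when both quantities are the same for all assets.

## 5. Conclusion

We have studied which portfolios can be optimal under high Kantorovich ambiguity when nothing is assumed about preferences beyond law invariance. The results sharpen the rational explanation of the $1/N$ rule in two ways.

1. The explanation does not depend on convexity or risk aversion. Every investor can restrict herself to an efficient set that shrinks to $1/N$. Proposition 2 identifies the functionals for which all portfolios at least as good as $1/N$ must converge to it.

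2. The amount of ambiguity required is determined by the prior. For $p=1$ there is an exact threshold. For $p>1$, the first-order deviations are governed by the conditional losses of the assets given the loss of the uniform portfolio. These deviations vanish for all preferences precisely for balanced priors, and then exact optimality at a finite radius is guaranteed if $p\ge2$, but not if $1<p<2$.

The proofs use that losses can be moved freely in $\mathbb R^N$. The corresponding thresholds under support restrictions such as limited liability, and the exact threshold for balanced priors with $p>2$, are not determined here.

## Appendix A. Directional derivatives of quantile functionals

The first half of the following proof is the usual argument for differentiating a maximum (Danskin, 1967). We need the conclusion uniformly in $g$.

**Lemma 3.** *Let $1<p<\infty$ and $f_g(w)=\int_0^1gF_w^{-1}\,dt$. For $g\in G$, the set $K_g$ is nonempty, convex and compact. As $\varepsilon\downarrow0$,*
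$$\frac{f_g(u+\varepsilon h)-f_g(u)}{\varepsilon}\to s_g(h):=\max_{y\in K_g}\langle y,h\rangle,$$
*uniformly for $g\in G$ and $h$ in bounded subsets of $H$. The function $s_g(h)$ is affine in $g$, and it is jointly continuous when $G$ has the weak topology.*

**Proof.** Let $\Gamma$ be the set of joint distributions of $(X,Z)$ such that $X\sim P$ and $Z$ has quantile function $g$. It is convex and weakly compact. The map $\pi\mapsto\mathbb E_\pi(ZX)$ is affine on $\Gamma$. It is also continuous, because Hölder's inequality makes the products uniformly integrable.

Let $\Gamma_0\subseteq\Gamma$ consist of the distributions under which $Z$ and $S$ are comonotone. This condition fixes the joint distribution of $(S,Z)$, so $\Gamma_0$ is nonempty, closed and convex. The claims about $K_g$ follow.

By the Hardy–Littlewood rearrangement inequality, $f_g(w)=\max_{\pi\in\Gamma}\mathbb E_\pi(ZS_w)$, and comonotone couplings attain the maximum. Thus $f_g$ is convex, and its difference quotients decrease as $\varepsilon\downarrow0$. Let $\pi_\varepsilon\in\Gamma$ make $Z$ comonotone with $S_{u+\varepsilon h}$. Then
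$$s_g(h)\le\frac{f_g(u+\varepsilon h)-f_g(u)}{\varepsilon}\le\mathbb E_{\pi_\varepsilon}(Z\langle X,h\rangle).$$
Since $S_{u+\varepsilon h}\to S$ and $F_{u+\varepsilon h}^{-1}\to F_u^{-1}$ in $L^p$, every cluster point of $\pi_\varepsilon$ lies in $\Gamma_0$. This proves convergence for fixed $g$ and $h$.

By (4), the functions $(F_{u+\varepsilon h}^{-1}-F_u^{-1})/\varepsilon$ are bounded in $L^p$. Any weak cluster point $\xi_h$ satisfies $s_g(h)=\int_0^1g\,\xi_h\,dt$ for all $g\in G$. Hence $s_g(h)$ is affine and weakly continuous in $g$. The difference quotients are also weakly continuous in $g$, so Dini's theorem gives uniform convergence on $G$.

Finally, by (4), the quotients and their limit are $\sigma$-Lipschitz in $h$ for the norm $\|\cdot\|_q$. This gives uniformity on bounded subsets of $H$ and joint continuity. □
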